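# Probabilistic Circuits for High-Temperature Spin Glasses: Rényi Inapproximability under Nonuniform #ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic circuits support exact inference, and a standard way to use them is to replace an intractable distribution by a nearby circuit. However, it is unclear whether a small nearby circuit exists whenever sampling already makes approximate inference easy. In this paper, assuming the nonuniform counting exponential time hypothesis, we prove that it need not exist, even for pairwise models at arbitrarily high temperature. Consider a mildly diluted Sherrington–Kirkpatrick model $p$ on $N$ spins at any inverse temperature $0<\beta<1/4$. With high probability, every circuit $q$ of size at most $2^{N^c}$ has Rényi divergence $D_\alpha(q\|p)>N^{1/20}$ at every order $\alpha\ge 1+N^{-1/20}$. The circuit may have negative weights, any structure, and any of the standard polynomial semantics; its size accounts for degree and bit length. Finally, for the undiluted model, we show under the same hypothesis that no algorithm finds a circuit within this divergence in time $2^{N^c}$. The order $\alpha=1$, which is the Kullback–Leibler divergence, remains open.

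## 1 Introduction

There are two general responses to the hardness of probabilistic inference. One keeps the model and approximates the answers, for example by Gibbs sampling. The other approximates the model by a tractable one and then answers exactly. Probabilistic circuits (PCs) are a main tool for the second approach [Lowd and Domingos, 2010; Shih and Ermon, 2020].

Broadrick et al. [2024] identified a robust general form of this tool (see also Agarwal and Bläser [2024]). Over binary variables, unrestricted circuits for network, likelihood, generating, and Fourier polynomials all simulate one another. The resulting class contains both sum-product networks and determinantal point processes. We ask whether it is rich enough to approximate the models on which sampling already works.

Earlier lower bounds do not answer this question. Finding a tractable approximation is NP-hard in general [Leland and Choi, 2025; Li et al., 2026], but those proofs use targets for which approximate inference is itself hard. The size bounds of Martens and Medabalimi [2014] and de Colnet and Mengel [2020] rely on decomposability. Broadrick et al. [2025] give a function with easy marginals and, conditionally, no small unrestricted circuit, but their result concerns exact representation.

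We study mean-field spin glasses at inverse temperature $0<\beta<1/4$. These distributions are pairwise and strictly positive. Gibbs sampling mixes on them in $O(N\log N)$ steps under every external field [Eldan et al., 2022; Anari et al., 2022], so their marginals can be estimated in polynomial time under any evidence. We call a distribution $q$ *close* to a distribution $p$ on $N$ spins if

$$\mathbb E_{x\sim q}\Big[\big(q(x)/p(x)\big)^{N^{-1/20}}\Big]\le e. \tag{1}$$

This is a weak requirement. For example, it holds whenever $q$ overestimates no probability by more than a factor $\exp(N^{1/20})$. Assuming the nonuniform counting exponential time hypothesis (#ETH), we prove three results.

- For a random spin glass with edge density $N^{-\gamma}$, where $0<\gamma\le1/200$, with high probability no PC of size $2^{N^c}$ is close (Theorem 4).
- There are high-temperature Ising models of polylogarithmic degree from which every polynomial-size PC has Rényi divergence at least $N/\mathrm{polylog}\,N$, at every fixed order above one (Corollary 1).
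- For the Sherrington–Kirkpatrick model, no algorithm finds a close PC with probability $2/3$ in time $2^{N^c}$ (Theorem 5).

The proofs rest on the fact that a PC computes high-order moments exactly. The moments of weakly coupled spins are approximately hafnians of the couplings, and hafnians count perfect matchings. These moments are exponentially small, while the error permitted by (1) is large. However, we show in Section 3 that on a random set of spins this error is almost entirely of low order. In Section 4 we measure the low-order error using the circuit itself and divide it out. Sections 5 and 6 apply the resulting reduction to the two models.

## 2 Background

For a symmetric matrix $J$ with zero diagonal and a vector $b$, the *Ising model* on $\{-1,1\}^N$ is

$$p_{J,b}(x)\propto\exp\big(\tfrac12x^\top Jx+b^\top x\big).$$

We write $p_J$ when $b=0$. We use $\|\cdot\|$ for the Euclidean and operator norms. For a function $f$, we let $\|f\|_r=(\mathbb E|f|^r)^{1/r}$ under the Ising model at hand, and $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$.

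The *Rényi divergence* of order $\alpha>1$ is

$$D_\alpha(q\|p)=\frac1{\alpha-1}\ln\mathbb E_p\big[(q/p)^\alpha\big].$$

It is nondecreasing in $\alpha$. As $\alpha\to1$ it tends to $\mathrm{KL}(q\|p)$, the usual objective of variational inference. Condition (1) says that $D_{1+N^{-1/20}}(q\|p)\le N^{1/20}$.

Our lower bounds use only one property of PCs.

**Definition 1.** An *evaluator* for $q$ is a Boolean circuit that takes integers $u_i(1),u_i(-1)$ of at most $2N$ bits and outputs, as an exact fraction,

$$Z\sum_xq(x)\prod_{i=1}^Nu_i(x_i),$$

where $Z>0$ is a fixed constant.

The sum is the network polynomial of $q$. We take the *size* of a PC to bound its number of edges, the bit length of its rational weights, and its formal degree with weights counted as variables. Such circuits can be evaluated at rational points in polynomial time [Broadrick et al., 2025, Lemma 2.4].

The identities of Broadrick et al. [2024] recover the network polynomial from each of the other three by a rational substitution, and vanishing denominators can be avoided by interpolating along a line. Hence a PC of size $s$ in any of the four semantics yields an evaluator of size $\mathrm{poly}(s,N)$.

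*Nonuniform #ETH* is the circuit form of the hypothesis of Dell et al. [2014]. It states that, for some $\delta_0>0$ and all large $\ell$, counting the models of a 3-CNF formula in $\ell$ variables requires Boolean circuits of size $2^{\delta_0\ell}$.

The *hafnian* of a symmetric $k\times k$ matrix is $\operatorname{haf}X=\sum_{\mathcal M}\prod_{uv\in \mathcal M}X_{uv}$, where $\mathcal M$ ranges over the perfect matchings of $[k]$.

**Theorem 1** (Curticapean [2018]). *Under nonuniform #ETH there is $\delta>0$ such that, for all large even $k$, computing the hafnian of the adjacency matrix of a $k$-vertex graph of maximum degree three requires Boolean circuits of size $2^{\delta k}$.*

Curticapean's Theorem 1.1 is stated for algorithms and sparse bipartite graphs. Its reduction has linear blowup, so with padding it applies to circuits. The degree is reduced to three, at linear cost, by applying the sparsification of Broadrick et al. [2024, Section 7] to columns and then to rows.

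We also need a Poincaré inequality. Let $\operatorname{Var}_i$ denote the variance conditioned on all spins other than $x_i$.

**Theorem 2** (Eldan et al. [2022]). *If $\|J\|\le\theta<1/2$, then for every $b$ and $f$, under $p_{J,b}$,*

$$\operatorname{Var}f\le\frac1{1-2\theta}\sum_i\mathbb E\operatorname{Var}_if\le\frac1{1-2\theta}\sum_i\mathbb E(\partial_if)^2.$$

This is their theorem applied to the positive semidefinite matrix $J+\theta I$, which defines the same distribution.

## 3 Wick Polynomials

Under the uniform distribution, a density of small norm has little Fourier weight on each low level [O'Donnell, 2014, Chapter 9]. In this section we prove an analogue for weakly coupled Ising models, with monomials replaced by the Wick products familiar from Gaussian analysis. We begin with two standard consequences of Theorem 2, the first in the style of Aida and Stroock [1994].

**Lemma 1.** *The following hold under $p_{J,b}$.*

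1. *If $\|J\|\le1/4$ and $r\ge2$ is a power of two, then $\|f\|_r^2\le(\mathbb Ef)^2+3r^2\sum_i\|\partial_if\|_r^2$.*
2. *If $\|J\|\le\theta<1/2$ and $t\ge0$, then $\Pr[a^\top(x-\mathbb Ex)\ge t]\le\exp\big(-(1-2\theta)t^2/(2\|a\|^2)\big)$.*

Now let $\mu=p_{J,b}$ be a model on $n\ge256$ spins with $\|J\|\le n^{-1/4}$ and arbitrary $b$. The map $m\mapsto\tanh(b+Jm)$ is a contraction. Let $m$ be its fixed point, and set

$$\xi=x-m,\qquad\kappa_i=1-m_i^2,\qquad A_{ij}=\kappa_i\kappa_jJ_{ij}.$$

**Definition 2.** The *Wick polynomial* of $I\subseteq[n]$ is

$$W_I=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{ij\in \mathcal M}A_{ij}\prod_{i\in I\text{ unmatched}}\xi_i,$$

where $\mathcal M$ ranges over all partial matchings of $I$.

**Theorem 3.** *Let $\mu$ be as above, let $r\ge2$ be a power of two, and let $\alpha=r/(r-1)$. For every distribution $q$ and all $1\le t\le k$,*

$$\sum_{|I|=t}(\mathbb E_qW_I)^2\le\|q/\mu\|_\alpha^2\,\big(65r\sqrt k\big)^{2t}.$$

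The sum has $\binom nt$ terms, but the bound does not depend on $n$. We give full proofs of Lemma 1 and Theorem 3 in the Appendix.

*Proof sketch.* Derivatives of Wick polynomials are Wick polynomials. So Lemma 1 bounds their norms under $\mu$ inductively in terms of their means, as in the higher-order concentration arguments of Götze et al. [2019] and Adamczak et al. [2019]. Discrete integration by parts, as in Stein's method for spin glasses [Chatterjee, 2010], bounds the means in terms of norms of lower degree. Duality then transfers the bound to $q$. ∎

## 4 Recovering Hafnians

So far we have shown that most Wick polynomials have small expectation under any $q$ near $\mu$. We now turn this into an algorithm. The results of this section are unconditional.

### 4.1 Deconvolution

We work in the ring $\mathbb R[y_1,\ldots,y_k]/(y_1^2,\ldots,y_k^2)$, and write $F_T$ for the coefficient of $\prod_{v\in T}y_v$ in $F$. For a symmetric matrix $X$, let

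$$P=\exp\Big(\sum_{u<v}X_{uv}y_uy_v\Big).$$

Then $P_T$ is the hafnian of the principal submatrix of $X$ on $T$.

**Lemma 2.** *Suppose that $|X_{uv}|\le2k$, that $F_\emptyset=1$, and that $C=FP^{-1}$ satisfies $|C_T|\le\rho^{|T|}$ for all $T$, where $k\rho\le1$. Given $X$ and the values $F_T$ with $|T|\le j$ or $|T|\ge k-j$, one can compute $\operatorname{haf}X$ to within $(8k)^k(k\rho)^j$ using $2^j\binom k{\le j}\mathrm{poly}(k)$ arithmetic operations.*

*Proof.* Let $Q=C^{-1}=\sum_{\ell\ge0}(1-C)^\ell$. The coefficient $Q_T$ is a signed sum over the ordered partitions of $T$. There are at most $k^{|T|}$ of these, so $|Q_T|\le(k\rho)^{|T|}$. Also $|P_T|\le(2k)^k$, and so $F=CP$ gives $|F_T|\le(4k)^k$.

Since $P=QF$, we have

$$\operatorname{haf}X=\sum_{T\subseteq[k]}Q_TF_{[k]\setminus T}.$$

Dropping the terms with $|T|>j$ costs at most $2^k(k\rho)^j(4k)^k$. The remaining coefficients of $Q$ follow from the recursion

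$$Q_T=P_T-\sum_{T'\subsetneq T}Q_{T'}F_{T\setminus T'},$$

and the required values $P_T$ follow by expanding each hafnian along a row. ∎

### 4.2 Subsystems

A spin glass does not satisfy the norm bound of Section 3, but its small subsystems do. Fix constants $\theta<1/2$, $\beta>0$, $\eta\in(0,1/2)$ and $0<c_0\le\eta/2000$. For large $N$, set

$$n=\lfloor N^{0.66}\rfloor,\qquad k=2\lfloor N^{c_0}/2\rfloor,\qquad M=\lfloor n/k\rfloor.$$

Let $U=[n]$, and let $V_1,\ldots,V_k\subseteq U$ be disjoint blocks of size $M$. Writing $J_U$ for the principal submatrix on $U$, we call an $N\times N$ coupling matrix $J$ *regular* if

$$\|J\|\le\theta\quad\text{and}\quad\|J_U\|\le n^{-1/4}.$$

Conditioning $p=p_J$ on an assignment $z$ to the spins outside $U$ gives $p_z=p_{J_U,b}$ with $b=J_{U,U^c}z$. We define $m$, $\kappa$ and $W_I$ from this conditional model. A spin $i\in U$ is *soft* if

$$\kappa_i\ge\kappa_*:=\exp\big(-2(\ln N)^{2/3}-2\big)=N^{-o(1)}.$$

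A random tuple $(i_1,\ldots,i_k)\in V_1\times\cdots\times V_k$ is *spread* if any $t$ of its coordinates take any prescribed values with probability at most $N^{-0.64t}$.

**Proposition 1.** *Let $N$ be large, let $J$ be regular, and let $q$ be close to $p_J$ with an evaluator of size $s$. Let $\beta N^{-1/2}\le w\le1$. Draw $z$ from $q$, then draw a tuple that is spread conditionally on $z$, and set $X_{uv}=J_{i_ui_v}/w$.*

1. *With probability at least $1-e^{-N^{1/4}}$, all but $3\sqrt n$ spins of $U$ are soft.*
2. *There is a procedure with running time $2^{(H(\eta)+\eta)k}\mathrm{poly}(s,N)$, where $H$ is the binary entropy, for which the following holds with probability at least $1-N^{-0.008}$. If every $i_v$ is soft and every $|X_{uv}|\le k$, then its output is within $k^{-10k}$ of $\operatorname{haf}X$.*

*The procedure receives the evaluator, $z$, the tuple, and $N$-bit approximations of $J$ and $w$.*

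*Proof.* Let $r$ be a power of two in $[2N^{1/20},4N^{1/20}]$, and let $\alpha=r/(r-1)$. Then $\alpha\le1+N^{-1/20}$, so

$$\|q/p\|_\alpha=\exp\big(D_\alpha(q\|p)/r\big)\le e.$$

*Part 1.* Let $L=(\ln N)^{2/3}$ and $\ell=\lceil\sqrt n\rceil$. A signed sum of $\ell$ coordinates of $b$ has the form $a^\top x$ with $\|a\|\le\sqrt\ell$, and it has mean zero under $p$. By Lemma 1, the $p$-probability that $\ell$ coordinates of $b$ exceed $L$ in absolute value is at most

$$(2n)^\ell\exp\big(-(1-2\theta)L^2\ell/2\big)\le e^{-\ell}.$$

By Hölder's inequality, the $q$-probability of this event is at most $e^{1-\ell/r}\le e^{-N^{1/4}}$.

Moreover $\|J_Um\|^2\le\sqrt n$, so at most $\sqrt n$ coordinates of $J_Um$ exceed one in absolute value. Every spin outside these two exceptional sets has

$$\kappa_i=\operatorname{sech}^2\big(b_i+(J_Um)_i\big)\ge e^{-2(L+1)}=\kappa_*.$$

*Part 2.* Let $q_z$ be the conditional of $q$ on $U$. Jensen's inequality gives

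$$\mathbb E_{z\sim q}\|q_z/p_z\|_\alpha=\mathbb E_{z\sim p}\Big[\frac{q(z)}{p(z)}\|q_z/p_z\|_\alpha\Big]\le\|q/p\|_\alpha\le e.$$

For $T\subseteq[k]$, let $I(T)=\{i_v:v\in T\}$. Combining the last bound with Theorem 3, spreadness and the Cauchy–Schwarz inequality, we get

$$\mathbb E\,\big|\mathbb E_{q_z}W_{I(T)}\big|\le e\,\big(65r\sqrt k\,N^{-0.32}\big)^{|T|}.$$

Let $\rho=N^{-0.01}$. By Markov's inequality and a union bound, the inequalities

$$\big|\mathbb E_{q_z}W_{I(T)}\big|\le(\rho\kappa_*\sqrt w)^{|T|}\quad\text{for all }T\subseteq[k] \tag{2}$$

fail with probability at most $e\sum_{t\ge1}\omega^t$. Here, using $k\le N^{0.001}$,

$$\omega=\frac{65rk^{3/2}}{N^{0.32}\rho\kappa_*\sqrt w}\le N^{0.05+0.0015-0.32+0.01+0.25+o(1)}=N^{-0.0085+o(1)}.$$

So (2) holds with probability at least $1-N^{-0.008}$.

Suppose that (2) holds, that the chosen spins are soft, and that $|X_{uv}|\le k$. Define

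$$F_T=\mathbb E_{q_z}\prod_{v\in T}\frac{x_{i_v}-m_{i_v}}{\kappa_{i_v}\sqrt w}.$$

We have $A_{i_ui_v}=\kappa_{i_u}\kappa_{i_v}wX_{uv}$. Expanding $P^{-1}$ and comparing with Definition 2 therefore gives

$$(FP^{-1})_T=\frac{\mathbb E_{q_z}W_{I(T)}}{\prod_{v\in T}(\kappa_{i_v}\sqrt w)},$$

which is at most $\rho^{|T|}$ in absolute value.

The procedure computes $m$ to within $2^{-0.9N}$ by iterating the contraction. Up to its known scaling, each $F_T$ is then approximated by a ratio of two values of the evaluator. In this way we obtain $F_T$ and $X$ to within $2^{-N/2}$, rounded to $O(N)$ bits.

These errors change $\operatorname{haf}X$ and the coefficients of $FP^{-1}$ by at most $k^{O(k)}2^{-N/2}$, which is far below $\rho^k$. So Lemma 2 applies to the rounded data, with $2\rho$ in place of $\rho$ and $j=\lceil\eta k\rceil$. Since $2k\rho\le N^{-0.008}\le k^{-16/\eta}$, its error is at most $(8k)^kk^{-16k}$. The total error is below $k^{-10k}$, and all numbers involved have $\mathrm{poly}(s,N)$ bits. ∎

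We note that exactness matters here. Before scaling, the moments we use have magnitude about $w^{k/2}$, and we need them to high relative precision. Estimating them by sampling would cost more than computing the hafnian directly.

## 5 Diluted Spin Glasses

Proposition 1 computes hafnians of random submatrices of $J$. For a size lower bound, a single $J$ must contain every hard instance in many places. Random dilution, as in Viana and Bray [1985], provides this.

**Definition 3.** The *diluted spin glass* with inverse temperature $\beta$ and density $\pi$ is $p_J$ with $J_{ij}=\beta\varepsilon_{ij}/\sqrt{\pi N}$. The variables $\varepsilon_{ij}$ for $i<j$ are independent. Each takes the values $1$ and $-1$ with probability $\pi/2$ apiece, and is $0$ otherwise.

Let $0<\beta<1/4$ and $\pi\ge N^{-1/200}$. By the norm bounds of Bandeira and van Handel [2016], with probability $1-o(1)$ we have

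$$\|J\|\le(2+o(1))\beta\quad\text{and}\quad\|J_U\|\le3\beta\sqrt{n/N}\le N^{-0.17}\le n^{-1/4}.$$

Hence $J$ is regular for any fixed $\theta\in(2\beta,1/2)$. The same bounds hold for the Gaussian couplings of Section 6.

**Theorem 4.** *Assume nonuniform #ETH, and fix $0<\beta<1/4$ and $0<\gamma\le1/200$. There is $c>0$ such that the following holds with probability $1-o(1)$ over the diluted spin glass $p_J$ of density $N^{-\gamma}$. Every distribution $q$ with an evaluator or a PC of size at most $2^{N^c}$ satisfies*

$$D_\alpha(q\|p_J)>N^{1/20}\quad\text{for all }\alpha\ge1+N^{-1/20}.$$

*Proof.* Take $\delta$ from Theorem 1, and choose $\eta\in(0,1/2)$ with $H(\eta)+\eta\le\delta/2$. Set $c_0=\min(\eta/2000,\gamma/2)$ and $c=c_0/2$. In particular, $k\pi=o(1)$.

Consider a block $V_v$ and a set $Y\subseteq U\setminus V_v$ of $d\le3$ spins. By Chernoff bounds and a union bound, with probability $1-o(1)$ every such pair has two properties:

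- At least $\frac12M(\pi/2)^d$ spins $i\in V_v$ have $\varepsilon_{ij}=1$ for all $j\in Y$.
- For each further $j'\in U\setminus(V_v\cup Y)$, at most $2\pi M(\pi/2)^d$ of these spins have $\varepsilon_{ij'}\ne0$.

Fix a regular $J$ with these properties. Suppose that some $q$ close to $p_J$ has an evaluator of size $s\le2^{O(N^c)}$.

Let $B$ be the adjacency matrix of a graph on $[k]$ of maximum degree three. Draw $z$ from $q$. Then, for $v=1,\ldots,k$, choose $i_v$ uniformly among the soft spins of $V_v$ that satisfy $\varepsilon_{i_ui_v}=B_{uv}$ for all $u<v$. On the event in Part 1 of Proposition 1, the number of choices at every step is at least

$$M(\pi/2)^3\big(\tfrac12-2k\pi\big)-3\sqrt n\ge N^{0.64}.$$

Off that event, choose the tuple uniformly instead. In either case the tuple is spread.

With $w=\beta/\sqrt{\pi N}$, the construction gives $X=B$. So, with probability $1-o(1)$, rounding the output of the procedure to the nearest integer gives $\operatorname{haf}B$.

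Take the majority of $O(k^2)$ independent runs. Some choice of the randomness is then correct for all $B$ at once. Hardwire this choice, together with $J$, the evaluator, and the soft spins of each run. We obtain a Boolean circuit for $\operatorname{haf}B$ of size $2^{\delta k/2}\mathrm{poly}(s,N)<2^{\delta k}$, contradicting Theorem 1.

So no such $q$ is close, and the claim for larger $\alpha$ follows by monotonicity. ∎

Taking independent copies makes the divergence nearly linear and the graph sparse.

**Corollary 1.** *Assume nonuniform #ETH, and fix $\theta\in(0,1/2)$ and $\alpha>1$. There are a constant $a$ and, for all large $N$, an Ising model $p_J$ on $N$ spins with $\|J\|\le\theta$ and maximum degree at most $(\log N)^a$, with the following property. Every $q$ with an evaluator of size at most $N^{\log N}$, and so every polynomial-size PC, has*

$$D_\alpha(q\|p_J)\ge N/(\log N)^a.$$

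*Proof.* Use Theorem 4 with $\beta=\theta/3$ and $\gamma=1/200$ to pick a regular model $p_0$ on $N_0=\lceil(\log_2N)^{2/c}\rceil$ spins. Let $p=p_J$ consist of $L=\lfloor N/N_0\rfloor$ independent copies of $p_0$, with any remaining spins isolated.

Let $\Phi_\ell=\mathbb E_p[(q_{\le\ell}/p_{\le\ell})^\alpha]$, where the subscript denotes the marginal on the first $\ell$ copies. The ratio $\Phi_\ell/\Phi_{\ell-1}$ is a weighted average of the values $\exp((\alpha-1)D_\alpha(q'\|p_0))$, where $q'$ ranges over the conditionals of copy $\ell$ given the earlier copies.

Fixing inputs of the evaluator for $q$ gives an evaluator for $q'$, of size at most $2^{N_0^c}$. So each of these divergences exceeds one by Theorem 4. Therefore $D_\alpha(q\|p)\ge(\ln\Phi_L)/(\alpha-1)\ge L$. ∎

## 6 The Sherrington–Kirkpatrick Model

So far we have used absent edges to embed a sparse graph in the couplings. The model of Sherrington and Kirkpatrick [1975] has none, since $J_{ij}=\beta g_{ij}/\sqrt N$ for independent standard Gaussians $g_{ij}$. However, we can hide an instance in the couplings before the circuit is built. This gives a lower bound on finding a close circuit.

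The hiding step follows an idea of Aaronson and Arkhipov [2013]. The final interpolation is their Gaussian version of the self-reduction of Lipton [1991].

**Theorem 5.** *Assume nonuniform #ETH, and fix $0<\beta<1/4$. There is $c>0$ such that, for all large $N$, no randomized algorithm does the following in time $2^{N^c}$: given Sherrington–Kirkpatrick couplings to $N$ binary digits, output, with probability at least $2/3$, an evaluator or a PC of size at most $2^{N^c}$ for a distribution close to $p_J$.*

*Proof.* Choose $\eta$ as in Theorem 4, let $c_0=\eta/2000$ and $c=c_0/2$, and suppose such an algorithm exists. Our reduction has two steps.

**Step 1: hafnians of Gaussian matrices.** A *trial* on a symmetric $k\times k$ matrix $X$ proceeds as follows.

1. Choose each $i_v\in V_v$ uniformly and set $g_{i_ui_v}=X_{uv}$ for $u\ne v$. Draw all other couplings afresh.
2. Run the algorithm, and use its evaluator to sample $z$ one spin at a time.
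3. Apply the procedure of Proposition 1 with $w=\beta/\sqrt N$.

Call the trial *accurate* if its output is within $k^{-10k}$ of $\operatorname{haf}X$.

Let $X=G$ have independent standard Gaussian entries above the diagonal. Then $J$ has exactly the Sherrington–Kirkpatrick distribution, and the tuple is uniform and independent of $(J,q,z)$. Let $E$ be the event that $J$ is regular and the algorithm succeeds, so that $\Pr[E]\ge0.66$.

The tuple is spread, and it meets a given set of $3\sqrt n$ spins with probability at most $3\sqrt n/M$. Some $|G_{uv}|$ exceeds $k$ with probability at most $k^2e^{-k^2/2}$. Proposition 1 therefore gives

$$\Pr[E\text{ holds and the trial is not accurate}]\le2N^{-0.008}. \tag{3}$$

Next we show that $E$ hardly depends on $G$. Let $\varphi(g)=\Pr[E\mid g]$. For a tuple $a$, let $\varphi_a(X)$ be the expectation of $\varphi$ given that the submatrix of $g$ on $a$ equals $X$. Then $\Pr[E\mid G]$ is the average of $\varphi_a(G)$ over all $a$.

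Simultaneous cyclic shifts of the blocks partition the tuples into classes of $M$ disjoint tuples. Within a class the submatrices are independent, so $\sum_a\operatorname{Var}\varphi_a\le\operatorname{Var}\varphi\le1$. By convexity, $\operatorname{Var}\Pr[E\mid G]\le1/M$.

We now apply Chebyshev's inequality to this bound and Markov's inequality to (3). Outside a set of matrices $G$ of probability $O(N^{-0.008})=O(k^{-8})$, a trial on $G$ is accurate with probability at least $0.6$. For these $G$, the median of $k$ independent trials is accurate with probability $1-e^{-\Omega(k)}$.

**Step 2: worst-case hafnians.** Let $B$ be the adjacency matrix of a graph on $[k]$ of maximum degree three. Then $\operatorname{haf}(G+tB)$ is a polynomial in $t$ of degree at most $k/2$, and its coefficient of $t^{k/2}$ is $\operatorname{haf}B$.

Consider the points $t=\ell k^{-4}$ for $\ell=0,\ldots,k/2$. At each of them, the law of $G+tB$ is within total variation distance $O(t\sqrt k)=O(k^{-2.5})$ of the law of $G$. So with probability $1-o(1)$, Step 1 gives all these values to within $k^{-10k}$. The finite difference of order $k/2$ recovers $\operatorname{haf}B$ with error at most $2^{k/2}k^{2k}k^{-10k}<1/2$.

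Amplifying and fixing the randomness as in Theorem 4 gives a Boolean circuit of size $2^{\delta k/2+O(N^c)}<2^{\delta k}$. This contradicts Theorem 1. ∎

Since $p_J$ can be sampled efficiently from $J$, Theorem 5 also applies to algorithms that learn a PC from samples.

## 7 Conclusion

We studied whether probabilistic circuits can stand in for sampling on rapidly mixing Ising models. Assuming nonuniform #ETH, small circuits cannot approximate mildly diluted spin glasses in Rényi divergence of any order above one, whatever their structure, signs, or polynomial semantics. For the Sherrington–Kirkpatrick model, such circuits cannot be found efficiently. The reason is that an exact model can be used to correct its own approximation error, after which its moments count perfect matchings.

Three questions remain open. First, our proof needs the tail bound on $\ln(q/p)$ that (1) provides, so it does not cover Kullback–Leibler divergence or total variation. Second, for the undiluted model we have not ruled out small circuits that exist but are hard to find. Third, the reduction uses moments, and so it leaves room for models that support only ordinary marginals to approximate these distributions.

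## References

- S. Aaronson and A. Arkhipov. The computational complexity of linear optics. *Theory of Computing*, 2013.
- R. Adamczak, M. Kotowski, B. Polaczyk, and M. Strzelecki. A note on concentration for polynomials in the Ising model. *Electronic Journal of Probability*, 2019.
- S. Agarwal and M. Bläser. Probabilistic generating circuits – demystified. arXiv:2404.02912, 2024.
- S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1994.
- N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.
- A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.
- O. Broadrick, H. Zhang, and G. Van den Broeck. Polynomial semantics of tractable probabilistic circuits. *UAI*, 2024.
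- O. Broadrick, S. Agarwal, G. Van den Broeck, and M. Bläser. The limits of tractable marginalization. *ICML*, 2025.
- S. Chatterjee. Spin glasses and Stein's method. *Probability Theory and Related Fields*, 2010.
- R. Curticapean. Block interpolation: a framework for tight exponential-time counting complexity. *Information and Computation*, 2018.
- A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. *IJCAI*, 2020.
- H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*, 2014.
- R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 2022.
- F. Götze, H. Sambale, and A. Sinulis. Higher order concentration for functions of weakly dependent random variables. *Electronic Journal of Probability*, 2019.
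- J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.
- C. Li, Z. Tao, Y. Cong, J. Xu, and Q. Zhao. On the approximation complexity of matrix product operator (MPO) Born machines. arXiv:2605.11471, 2026.
- R. Lipton. New directions in testing. *Distributed Computing and Cryptography*, 1991.
- D. Lowd and P. Domingos. Approximate inference by compilation to arithmetic circuits. *NeurIPS*, 2010.
- J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. *Physical Review Letters*, 1975.
- A. Shih and S. Ermon. Probabilistic circuits for variational inference in discrete graphical models. *NeurIPS*, 2020.
- L. Viana and A. J. Bray. Phase diagrams for dilute spin glasses. *Journal of Physics C*, 1985.

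## A Proofs

**Proof of Lemma 1.**

For Part 1, let $G=\sum_i\|\partial_if\|_r^2$. Theorem 2 holds with constant two, so $\|f\|_2^2\le(\mathbb Ef)^2+2G$.

Now let $4\le a\le r$, and condition on all spins other than $x_i$. Let $\pi_\pm$ be the two conditional probabilities and $f_\pm$ the two values of $f$. Then

$$\operatorname{Var}_i|f|^{a/2}\le\pi_+\pi_-\,a^2\max(|f_+|,|f_-|)^{a-2}(\partial_if)^2\le a^2\,\mathbb E_i\big[|f|^{a-2}\big](\partial_if)^2,$$

where $\mathbb E_i$ is the conditional expectation. Theorem 2 and Hölder's inequality give

$$\|f\|_a^a\le\|f\|_{a/2}^a+2a^2\|f\|_a^{a-2}G.$$

Since $\|f\|_{a/2}\le\|f\|_a$, it follows that $\|f\|_a^2\le\|f\|_{a/2}^2+2a^2G$. Summing over $a=4,8,\ldots,r$ proves the claim.

For Part 2, the second derivative of $\lambda\mapsto\ln\mathbb Ee^{\lambda a^\top x}$ is the variance of $a^\top x$ under $p_{J,b+\lambda a}$. By Theorem 2 it is at most $\|a\|^2/(1-2\theta)$. The Chernoff bound completes the proof. ∎

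**Proof of Theorem 3.**

All expectations and norms are under $\mu$. We use $\|J\|\le1/4$ and $n\|J\|^4\le1$ throughout. Definition 2 gives $\partial_jW_I=W_{I\setminus j}$ for $j\in I$ and $\partial_jW_I=0$ otherwise. For $i\notin I$, it also gives

$$W_{I\cup i}=\xi_iW_I-\sum_jA_{ij}\,\partial_jW_I. \tag{4}$$

Define

$$\nu_t^2=\sum_{|I|=t}(\mathbb EW_I)^2,\qquad\lambda_t=\sup_{\|a\|=1}\Big\|\sum_{|I|=t}a_IW_I\Big\|_r,$$

with $\lambda_0=1$ and $\lambda_{-1}=0$. By Hölder's inequality, every function $g$ satisfies

$$\sum_{|I|=t}\big(\mathbb E[gW_I]\big)^2\le\lambda_t^2\|g\|_\alpha^2\le\lambda_t^2\|g\|_2^2. \tag{5}$$

Taking $g=1$ shows that $\nu_t\le\lambda_t$. Taking $g=q/\mu$ shows that it suffices to prove $\lambda_t\le(65r\sqrt k)^t$ for $t\le k$.

**Step 1: integration by parts.** Let $h=J\xi$. The conditional mean of $x_i$ given the other spins is

$$\tau_i=\tanh\big(b_i+(Jm)_i+h_i\big).$$

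Define the remainders

$$R_i=\tau_i-m_i-\kappa_ih_i,\qquad R_i'=m_i^2-\tau_i^2.$$

As a function of $h_i$, the remainder $R_i$ vanishes at zero together with its derivative, and its first two derivatives are bounded by one in absolute value. In particular $|R_i|\le h_i^2/2$. We also have $|R_i'|\le2|\tau_i-m_i|\le2|h_i|$.

For any $f$, conditioning on the other spins gives

$$\mathbb E[(x_i-\tau_i)f]=\mathbb E[(1-\tau_i^2)\,\partial_if].$$

Substitute $x_i-\tau_i=\xi_i-\kappa_ih_i-R_i$ and $1-\tau_i^2=\kappa_i+R_i'$. With $K=\operatorname{diag}(\kappa)$ and $\circ$ the entrywise product, we obtain

$$(\mathrm{Id}-KJ)\,\mathbb E[\xi f]=K\,\mathbb E\nabla f+\mathbb E[Rf]+\mathbb E[R'\circ\nabla f]. \tag{6}$$

Let $\Gamma=(\mathrm{Id}-KJ)^{-1}$, so that $\|\Gamma\|\le2$.

**Step 2: the fields $h_i$ are small.** Theorem 2 gives $\operatorname{Var}h_i\le2\|J\|^2$. Expanding $R_i$ around $\mathbb Eh_i$ then gives $|\mathbb ER_i|\le|\mathbb Eh_i|+\|J\|^2$. So (6) with $f=1$ yields

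$$\|\mathbb E\xi\|\le2\big(\|J\|\,\|\mathbb E\xi\|+\sqrt n\,\|J\|^2\big)\le\tfrac12\|\mathbb E\xi\|+2.$$

Hence $\|\mathbb E\xi\|\le4$ and $|\mathbb Eh_i|\le4\|J\|$. Lemma 1 with exponent four now gives

$$\|h_i\|_4^2\le16\|J\|^2+48\|J\|^2=64\|J\|^2. \tag{7}$$

**Step 3: means.** Apply (6) to $f=W_I$ with $|I|=t-1$, and multiply by $\Gamma$. We have $A=KJK$ and

$$\Gamma=\mathrm{Id}+\Gamma KJ=\mathrm{Id}+KJ+\Gamma(KJ)^2.$$

For $i\notin I$, the vectors $K\,\mathbb E\nabla W_I$ and $\mathbb E[R'\circ\nabla W_I]$ vanish in coordinate $i$. By (4), the mean $\mathbb EW_{I\cup i}$ is therefore coordinate $i$ of

$$\Gamma(KJ)^2K\,\mathbb E\nabla W_I+\Gamma\,\mathbb E[RW_I]+\Gamma KJ\,\mathbb E[R'\circ\nabla W_I].$$

We sum the squared norm of each of these three vectors over $I$. Using (5) and (7), the three sums are at most, respectively,

$$4\|J\|^4\,n\,\lambda_{t-2}^2\le4\lambda_{t-2}^2,$$

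$$4\lambda_{t-1}^2\sum_i\mathbb ER_i^2\le\lambda_{t-1}^2\sum_i\mathbb Eh_i^4\le4096\,\lambda_{t-1}^2,$$

$$4\|J\|^2\lambda_{t-2}^2\sum_j\mathbb E(R_j')^2\le1024\,\lambda_{t-2}^2.$$

Every set of size $t$ occurs as some $I\cup i$. Hence

$$\nu_t^2\le3\big(4096\lambda_{t-1}^2+1028\lambda_{t-2}^2\big)\le2^{14}\max(\lambda_{t-1}^2,\lambda_{t-2}^2).$$

**Step 4: norms.** Let $f=\sum_{|I|=t}a_IW_I$ with $\|a\|=1$. Then $|\mathbb Ef|\le\nu_t$, and

$$\sum_j\|\partial_jf\|_r^2\le\lambda_{t-1}^2\sum_j\sum_{I\ni j}a_I^2=t\,\lambda_{t-1}^2.$$

For $t\le k$, Lemma 1 and Step 3 give

$$\lambda_t^2\le\nu_t^2+3r^2t\,\lambda_{t-1}^2\le(2^{14}+3r^2k)\max(\lambda_{t-1}^2,\lambda_{t-2}^2).$$

Since $r\ge2$, we have $2^{14}+3r^2k\le(65r\sqrt k)^2$. Induction on $t$ yields $\lambda_t\le(65r\sqrt k)^t$, as required. ∎
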